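# Robust Filtering without Stability Assumptions: A Sharp Information Bound under Causal Contamination

Claude

*Autonomous unpublished manuscript*

### Abstract

Robust filters limit the effect of each observation, but this does not say how accurate they remain when outliers keep arriving. We answer that question for state-space models with conditionally independent observations and positive observation densities. We first find the most accurate update whose impact is bounded. It is Bayes' rule with the likelihood ratio clipped against the filter's own forecast. Suppose that a fraction $\varepsilon$ of the data is replaced by a mechanism that sees past and present observations, and that clean data carry $J$ nats of information about the state per period. The resulting filter forecasts the true observation density with a time-averaged total variation error of at most $\varepsilon+\sqrt{J/2}$. The bound needs no mixing or observability, contains no further dimension factor, and is attained without knowing $\varepsilon$. Both of its constants are optimal over this class of models. We also bound the error of the state distribution and the distance to the exact Bayesian forecast. No filter built on a fixed robustified observation density has such a guarantee in every model.

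**Keywords:** contamination, impact function, Kullback-Leibler divergence, mutual information, particle filter, robust statistics, state-space model.

# 1 Introduction

Consider a hidden Markov state $x_t$ with kernel $\rho$, and observations $y_t$ with density $f_{x_t}=f(\cdot|x_t)$. The Bayesian filter computes the conditional law $\lambda_t$ of the state by the recursion

$$\lambda_t^-=\lambda_{t-1}\rho,\qquad \lambda_t(dx)=\frac{f(y_t|x)}{\bar f_t(y_t)}\,\lambda_t^-(dx),\qquad \bar f_t=\int f_x\,\lambda_t^-(dx). \tag{1.1}$$

In practice the statistician receives a contaminated value $z_t$ in place of $y_t$. The ratio in (1.1) is usually unbounded, so one bad value can move the filter arbitrarily far.

Calvet, Czellar and Ronchetti (2013), henceforth CCR, proposed a remedy for general nonlinear models. They measure the impact of an observation on the state distribution, and they bound it by giving the observation density heavier tails. Their optimality result concerns a single univariate density, and their evidence on accuracy under repeated contamination comes from simulations. This leaves two questions. Which update of the state distribution is best under a bound on its impact? How accurate can a filter be over a long contaminated sample?

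Most of the existing theory concerns linear Gaussian systems (Masreliez and Martin, 1977; Schick and Mitter, 1994). The strongest long-horizon guarantees known to us are those of Chen, Koehler, Moitra and Yau (2022). They assume an observable, nonexplosive linear system and randomly timed outliers, and their contamination term grows with the dimension. Their adversary may see the future and their loss is unbounded, so neither their results nor ours contain the other. Ruckdeschel (2010) solves a one-step minimax problem in general models. Generalized Bayesian filters replace the log-likelihood by a robust loss (Boustati et al., 2020; Duran-Martin et al., 2024), and their robustness is assessed through the influence of a single observation.

Much more is known when the unknown distribution does not move. Procedures based on tests then have dimension-free contamination error (Yatracos, 1985; Chen, Gao and Ren, 2016; Baraud, 2021). For finitely many candidate densities, Bousquet, Kane and Moran (2019) and Bousquet et al. (2021) obtain the optimal constant. Zou (2026), Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) treat this selection problem with multiplicative weights. Zou's tests, which are balanced around a weighted median, are the closest static relatives of our update. We claim nothing new for that problem. In filtering, the target moves, the number of unknowns grows with the sample, and each estimate is due before the next observation arrives.

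The paper makes the following contributions. In Section 2, we find the optimal update with bounded impact, for an arbitrary state distribution and in any dimension.

In Section 3, we iterate this update and prove the main result, Theorem 1. By Pinsker's inequality, the Bayesian filter on clean data has average forecast error at most $\sqrt{J/2}$, where $J$ is the mutual information per period. Under causal contamination of size $\varepsilon$, the new filter has error at most $\varepsilon+\sqrt{J/2}$. Thus the memory of the state does not amplify the contamination term, however long that memory is. We show that the bound is sharp and compare the filter directly with the Bayesian filter. We also treat misspecified dynamics and prove that a fixed robustified density cannot achieve the bound.

In Section 4, we apply the results to the three model classes studied by CCR. Section 5 concludes. The Appendix contains the assumptions and the proofs.

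# 2 A Global Bound on the Impact of an Observation

Assumptions 1 and 2 of Appendix A hold throughout. We write $P(g)=\int g\,dP$, $KL(P,Q)=P(\log dP/dQ)$ and $TV(P,Q)=\sup_A|P(A)-Q(A)|$. A density is identified with its distribution.

## 2.1 Impact and Contamination

Let $d(y,y')\le1$ be the cost of changing an observation from $y$ to $y'$. The leading case is the *gross-error cost* $d(y,y')=1\{y\ne y'\}$. Assumption 2 also allows truncated distances, under which small perturbations of every observation are cheap. Define

$$\mathcal G_c=\{g\text{ measurable}:|g(y)-g(y')|\le c\,d(y,y')\text{ for all }y,y'\},$$

$$W(P,Q)=\sup_{g\in\mathcal G_1}[P(g)-Q(g)].$$

We always have $W\le TV$, with equality for the gross-error cost.

**Definition 1 (Bounded impact)** *An update of a distribution $\lambda$ is a positive function $v(x,y)$ such that $v(x,y)\lambda(dx)$ is a probability distribution for every $y$. Its impact is at most $c$ if $\log v(x,\cdot)\in\mathcal G_c$ for every $x$.*

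Under this condition, the backward divergence $KL[\lambda,v(\cdot,y)\lambda]$ is $c$-Lipschitz in $y$ whenever it is finite. The impact function of CCR is the directional derivative of this divergence. For scalar observations with mean zero, consider the *relative cost*

$$d(y,y')=\min\Big\{1,\ \big|\log|y|-\log|y'|\big|+1\{yy'<0\}\Big\}\quad\text{on }\mathbb R\setminus\{0\}. \tag{2.1}$$

With this cost, Definition 1 bounds their impact function by $ck$ for all disturbances of size at most $k|y|$.

**Definition 2 (Size of the contamination)** *Fix a horizon $T$. Let $P_t$ be the law of $z_t$ given the state path and $z_1,\dots,z_{t-1}$. We set*

$$\varepsilon_t=\mathbb E\,W(P_t,f_{x_t}),\qquad \varepsilon=\frac1T\sum_{t=1}^T\varepsilon_t.$$

Suppose that $z_t$ is determined by the state path, by $y_1,\dots,y_t$ and by independent randomization. Then $y_t$ has law $f_{x_t}$ under the conditioning of Definition 2, and hence $\varepsilon_t\le\mathbb E\,d(y_t,z_t)$. In particular, $\varepsilon$ is at most the expected fraction of altered observations. The dates and values of the outliers may be chosen adaptively, and they may come in patches.

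## 2.2 The Optimal Update

We measure the accuracy of an update by its expected logarithmic score,

$$S(v)=\iint\log v(x,y)\,f(y|x)\,dy\,\lambda(dx).$$

When the mutual information between $x$ and $y$ is finite, maximizing $S$ is the same as minimizing the expected divergence from the Bayesian posterior to $v\lambda$. Maximizing $S$ under a bound on the impact is therefore a filtering version of Hampel's problem (Hampel et al., 1986).

The solution involves a divergence of the type studied by Dupuis and Mao (2019):

$$D_c(P,Q)=\sup_{g\in\mathcal G_c}\big[P(g)-\log Q(e^g)\big].$$

**Proposition 1 (Optimal update)** *For every $\lambda$ and $c>0$, there are a distribution $q$ on the observation space and a positive function $w$ such that, for all $x$ and $y$,*

$$\log w(x,\cdot)\in\mathcal G_c,\qquad q[w(x,\cdot)]=1,\qquad f_x[\log w(x,\cdot)]=D_c(f_x,q), \tag{2.2}$$

$$Z(y):=\int w(x,y)\,\lambda(dx)\le1. \tag{2.3}$$

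*The update $w/Z$ has impact at most $2c$. Its score is at least that of any update with impact at most $c$.*

*For the gross-error cost, $Z\equiv1$, and $w$ is the almost everywhere unique maximizer of $S$ among updates with impact at most $c$. In this case $q$ has a positive density. For almost every $y$, the update $w$ is Bayes' rule for the probability density*

$$\hat f(y|x)=\operatorname{median}\big\{a(x)q(y),\ f(y|x),\ e^ca(x)q(y)\big\},\qquad q(y)=\int\hat f(y|x)\,\lambda(dx), \tag{2.4}$$

*where $a(x)\in[e^{-c},1]$ makes $\hat f(\cdot|x)$ integrate to one.*

Formula (2.4) censors a likelihood ratio, as in Huber (1965). Every state is compared with the same density $q$, and $q$ is also the forecast of the censored model. The robustified density therefore changes with the filter's beliefs. We obtain $q$ by minimizing the convex function

$$\Psi(q)=\int D_c(f_x,q)\,\lambda(dx). \tag{2.5}$$

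# 3 Robust Filters and Their Accuracy

## 3.1 Construction

Fix an initial distribution $\hat\lambda_0$, a tuning constant $c>0$, and $\kappa\in\{0,1/2\}$.

**Construction of the Robust Filter**

*Step 1 (Prediction).* Set $\hat\lambda_t^-=\hat\lambda_{t-1}\rho$.

*Step 2 (Forecast).* Compute the pair $(q_t,w_t)$ of Proposition 1 for $\lambda=\hat\lambda_t^-$.

*Step 3 (Correction).* Observe $z_t$ and set

$$\hat\lambda_t(dx)\ \propto\ w_t(x,z_t)\,e^{-\kappa D_c(f_x,q_t)}\,\hat\lambda_t^-(dx). \tag{3.1}$$

With $\kappa=0$, this is the update of Proposition 1. A mixture can forecast well even when its components do not, so for state inference we use $\kappa=1/2$, which also discounts states that disagree with the forecast. Both versions have impact at most $2c$.

## 3.2 An Information Bound

We consider the forecast risk and the state risk

$$\mathcal R^F=\frac1T\sum_{t=1}^T\mathbb E\,W(f_{x_t},q_t),\qquad \mathcal R^S=\frac1T\sum_{t=1}^T\mathbb E\int W(f_{x_t},f_x)\,\hat\lambda_t(dx).$$

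Let $j_t=\log[f(y_t|x_t)/\bar f_t(y_t)]$ and $I_t=\mathbb E\,j_t$. By the chain rule, $\sum_{t\le T}I_t$ is the mutual information between the state path and the *clean* sample. Define

$$J=\frac1T\Big[KL(\lambda_0,\hat\lambda_0)+\sum_{t=1}^TI_t\Big],\qquad \delta=\sqrt{J/2}.$$

Since $I_t=\mathbb E\,KL(f_{x_t},\bar f_t)$, the inequalities of Pinsker and Jensen give a benchmark for the Bayesian filter on clean data:

$$\frac1T\sum_{t=1}^T\mathbb E\,TV(f_{x_t},\bar f_t)\le\delta. \tag{3.2}$$

**Theorem 1 (Information bound)** *Suppose that $J<\infty$ and that the contamination is causal (Assumption 3). For every $c>0$,*

$$\mathcal R^F\le\varepsilon+\frac Jc+\frac c8\quad(\kappa=0),\qquad\qquad \mathcal R^S\le2\Big(\varepsilon+\frac Jc+\frac c8\Big)\quad(\kappa=1/2).$$

*If $J>0$, the choice $c=\sqrt{8J}$ gives, respectively,*

$$\mathcal R^F\le\varepsilon+\sqrt{J/2},\qquad\qquad \mathcal R^S\le2\varepsilon+\sqrt{2J}. \tag{3.3}$$

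The tuning constant depends only on the clean model, so one filter satisfies (3.3) at all contamination levels. The state may be constant, nonstationary, explosive or infinite-dimensional.

**Proposition 2 (Sharpness)** *Consider the gross-error cost. For all $\theta,\eta>0$, there are a finite model, a horizon and a causal contamination with $|\delta/\varepsilon-\theta|\le\eta$ for which every filter satisfies*

$$\mathcal R^F\ge(1-\eta)(\varepsilon+\delta),\qquad \mathcal R^S\ge(2-\eta)\varepsilon.$$

Thus the two constants in the forecast bound are simultaneously optimal, whatever the relative size of the two terms. Letting $\theta\to0$ shows that the coefficient of $\varepsilon$ in the state bound is also optimal.

## 3.3 Distance from the Bayesian Filter

Theorem 1 is informative when $J$ is small, as it is when the state moves slowly relative to the noise. When $J$ is large, we use a larger tuning constant and compare directly with the exact filter (1.1) computed from the unavailable clean data.

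**Theorem 2 (Approximation of the Bayesian filter)** *Consider the gross-error cost and a causal contamination. Let $\kappa=0$, $\hat\lambda_0=\lambda_0$ and $c=2b+4$ with $b\ge0$. Suppose that $\tau=e^{-b}+\sup_t\mathbb E(j_t-b)_+$ is finite. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\,TV(\bar f_t,q_t)^2\le\frac{c\varepsilon+\tau}2. \tag{3.4}$$

*Moreover:*

*(a) If $\mathbb E\,e^{j_t}\le M$ for all $t$, and $\varepsilon\le\bar\varepsilon$ for some $\bar\varepsilon\in(0,1]$, then $b=\log(M/\bar\varepsilon)$ makes the right side of (3.4) at most $\bar\varepsilon\,[\log(M/\bar\varepsilon)+3]$.*

*(b) If the model is stationary and $I_1<\infty$, then $\tau\to0$ as $b\to\infty$.*

*(c) If $\rho(\cdot|x)\ge\gamma\nu$ for all $x$, for some $\gamma>0$ and some distribution $\nu$, then at every date*

$$\mathbb E\,KL(\lambda_t,\hat\lambda_t)\le\sum_{s=1}^t(1-\gamma)^{t-s}(c\varepsilon_s+\tau).$$

The term $\tau$ bounds the efficiency cost on clean data. Part (c) controls the whole state distribution, including components that do not enter the observation density. It is the only result of the paper that uses mixing.

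## 3.4 Misspecified Models

The next result requires neither the kernel nor the observation density to be correct. Let $\hat\Pi$ be the law on state paths generated by $\hat\lambda_0$ and $\rho$.

**Proposition 3 (Arbitrary data)** *(a) Let $z_1,\dots,z_T$ be any random sequence, and let $Q_t$ be the law of $z_t$ given its past. For a distribution $\Gamma$ on state paths $u=(u_0,\dots,u_T)$, define*

$$B(\Gamma)=\frac1T\sum_t\mathbb E\int W(f_{u_t},Q_t)\,\Gamma(du)+\frac{KL(\Gamma,\hat\Pi)}{cT}+\frac c8.$$

*Then, for $\kappa=0$ and $\kappa=1/2$ respectively,*

$$\frac1T\sum_t\mathbb E\int W(f_{u_t},q_t)\,\Gamma(du)\le B(\Gamma),$$

$$\frac1T\sum_t\mathbb E\iint W(f_{u_t},f_x)\,\hat\lambda_t(dx)\,\Gamma(du)\le2B(\Gamma).$$

*(b) Let the state follow the model, let $0<J<\infty$, and let the data have any joint law with the state path. If $c=\sqrt{8J}$, then $\mathcal R^F\le\varepsilon+5\delta$ for $\kappa=0$, and $\mathcal R^S\le2\varepsilon+8\delta$ for $\kappa=1/2$.*

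By part (b), an adversary who knows the entire hidden path does not increase the coefficients of $\varepsilon$.

## 3.5 Why a Fixed Robustified Density Is Not Enough

The usual approach replaces $f(y|x)$ in Bayes' rule by a fixed positive function $\tilde f(y|x)$. Heavy-tailed likelihoods and generalized Bayesian filters with a fixed loss are of this form. Such a filter can fail even when the state is constant and the observation laws are almost mutually singular.

**Proposition 4 (Failure of fixed robustification)** *For all $\bar\varepsilon,\eta\in(0,1)$, there is a model with a constant state in a finite set $\mathcal X$ that has the following properties.*

*(i) The densities $f_x$ are finite Gaussian mixtures on $\mathbb R$, symmetric about zero, and $TV(f_x,f_{x'})\ge1-\eta$ for $x\ne x'$.*

*(ii) Let $\tilde f$ be any positive function such that each $\log\tilde f(\cdot|x')$ is square integrable under every $f_x$. Let $\tilde\lambda_t$ be the corresponding filter, started from the uniform distribution. There are a true state $x$ and independent replacement outliers of probability at most $\bar\varepsilon$ such that*

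$$\liminf_{t\to\infty}\ \mathbb E\int TV(f_x,f_{x'})\,\tilde\lambda_t(dx')\ge\frac{1-\eta}2.$$

All conditional means vanish in this model. The robustified density of CCR is then a fixed function whose logarithm grows at most quadratically, so (ii) applies to it for every tuning constant. In the same model, Theorem 1 gives $\mathcal R^S\le2\bar\varepsilon+\sqrt{2\log|\mathcal X|/T}$ for every true state.

## 3.6 Implementation

Since $e^{-c}\le w_t\le e^c$, one correction of $N$ equally weighted particles with $\kappa=0$ leaves an effective sample size of at least $Ne^{-2c}$, whatever the observation.

A simple particle scheme also has a guarantee over long horizons. Divide time into blocks of length $L$. At the start of each block, draw $N$ independent stationary state paths, independently of the true state and the data. Within the block, run the filter on the $N$ labels, starting from equal weights.

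**Proposition 5 (Particle approximation)** *Suppose that the model is stationary, that $T$ is a multiple of $L$, and that $N\ge2$. Let $\kappa=0$ and $c=\sqrt{8\log N/L}$. Let $\delta_L$ be the value of $\delta$ at horizon $L$ with $\hat\lambda_0=\lambda_0$. For any joint law of the data and the state path, and any $M>0$,*

$$\mathcal R^F\le\varepsilon+4\delta_L+\sqrt{\frac{\log N}{2L}}+4\,\mathbb P\Big(\sum_{t=1}^Lj_t>\log M\Big)+2e^{-N/M}.$$

The required number of particles depends neither on $T$ nor on the outliers. It is governed by the information in one clean block, as in ordinary importance sampling (Chatterjee and Diaconis, 2018). This number can be exponential in the dimension, and each step requires minimizing (2.5). We make no claim of polynomial running time.

# 4 Applications

## 4.1 Finite State-Space Models

With $n$ states, $\mathbb E\,e^{j_t}=\mathbb E[\lambda_t(x_t)/\lambda_t^-(x_t)]\le n$. Theorem 2 therefore gives the bound $\bar\varepsilon[\log(n/\bar\varepsilon)+3]$ for every transition matrix.

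In the multifractal volatility model of Calvet and Fisher (2001), $f_x=\mathcal N[0,\sigma(x)^2]$. The state has $\bar k$ independent binary components, and component $l$ changes with probability $\gamma_l/2$. Suppose that $\bar k$ and the parameters are only known to belong to a list of $m$ candidates. We append the candidate's label to the state and give it a uniform prior. Information is at most entropy, so

$$J\le\frac{\log m+\bar k\log2}T+\sum_{l=1}^{\bar k}h(\gamma_l/2),$$

where $h$ is the binary entropy and the parameters are the true ones.

For the gross-error cost and for the relative cost (2.1), the Appendix shows that

$$W[\mathcal N(0,\sigma^2),\mathcal N(0,\sigma'^2)]\ge0.3\,\min\{1,|\log(\sigma'/\sigma)|\}. \tag{4.1}$$

Under causal contamination, the filter with $\kappa=1/2$ thus tracks log-volatility with an average error, truncated at one, of at most $7(\varepsilon+J/c+c/8)$. It does not need to know the number of components.

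## 4.2 Linear Gaussian State-Space Models

Let $x_t=Fx_{t-1}+u_t$ and $y_t=Hx_t+e_t\in\mathbb R^p$. The initial state and the noises are independent Gaussians, with $u_t\sim\mathcal N(0,Q)$, $e_t\sim\mathcal N(0,R)$ and $R$ positive definite. Take $\hat\lambda_0=\lambda_0$. We use either the gross-error cost or the cost $\min\{1,\|R^{-1/2}(y-y')\|\}$.

Let $V_t$ be the Kalman prediction covariance, and define

$$s_T^2=\frac1T\sum_t\operatorname{tr}(R^{-1}HV_tH'),\qquad \mathcal L=\frac1T\sum_t\mathbb E\int\min\{1,\|R^{-1/2}H(x-x_t)\|\}\,\hat\lambda_t(dx).$$

Thus $s_T$ is the standardized root mean squared error of the Kalman predictor of the signal on clean data. We assume that $s_T>0$.

**Proposition 6 (Dimension-free contamination error)** *Under causal contamination, the filter with $\kappa=1/2$ and $c=2s_T$ satisfies*

$$\mathcal L\le6\varepsilon+3s_T.$$

*Suppose further that $F=H=R=I_p$, $Q=\sigma^2I_p$, $x_0\sim\mathcal N(0,I_p)$, $0<\sigma\le1$ and $T\ge\sigma^{-2}$. The minimax value of $\mathcal L$ over causal contaminations of size at most $\bar\varepsilon\le1/2$ is then of order $\min\{1,\bar\varepsilon+\sqrt{p\sigma}\}$, up to absolute constants. The filter attains this order.*

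For general system matrices, a Gaussian integral gives $\mathbb E\,e^{j_t}=\det(I_p+R^{-1}HV_tH')$. Theorem 2(a) therefore applies whenever the Kalman covariances are bounded, even if $F$ is explosive.

## 4.3 Stochastic Volatility

Let $y_t=e^{x_t/2}e_t$ and $x_t=a_0+a_1x_{t-1}+\sigma u_t$, with independent standard normal noises.

**Proposition 7 (Volatility tracking)** *Suppose that $x_0$ is known, $|a_1|\le1$ and $0<\sigma\le1$. Consider a causal contamination and either the gross-error or the relative cost. The filter with $\kappa=1/2$ and $c=4\sqrt\sigma$ satisfies, for every $T$,*

$$\frac1T\sum_t\mathbb E\int\min\{1,|x-x_t|/2\}\,\hat\lambda_t(dx)\le7(\varepsilon+\sqrt\sigma).$$

The bound is uniform in the persistence $a_1$, including the unit root. With the relative cost, it covers at once the two kinds of contamination considered by CCR. If a fraction $\alpha$ of the data is replaced and every other observation is changed by at most $k|y_t|$, with $k<1$, then $\varepsilon\le\alpha-\log(1-k)$.

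# 5 Conclusion

The optimal update with bounded impact clips each likelihood ratio against the filter's own forecast. In every model satisfying Assumption 1, causal contamination of size $\varepsilon$ then adds at most $\varepsilon$ to the information bound for the clean Bayesian forecast. No filter has a uniformly better constant, and fixed robustified densities cannot provide the guarantee.

Several questions remain. Theorem 1 controls a bounded loss on average over time, and it distinguishes states only through their observation densities. Comparable bounds for hidden components would need some form of observability. If the adversary sees future observation noise, $\varepsilon$ need not be bounded by the fraction of outliers, and we do not know whether a similar bound holds in terms of that fraction. Finally, fast methods for minimizing (2.5) would be valuable in high dimensions.

# A General Assumptions

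**Assumption 1 (Model)** *The state and observation spaces are standard Borel, and the latter carries a $\sigma$-finite measure $dy$. The state is Markov, with initial law $\lambda_0$ and kernel $\rho$. Given the state path, the $y_t$ are independent with densities $f(\cdot|x_t)$. The function $f$ is jointly measurable and strictly positive. Both $\rho$ and $f$ may depend on $t$.*

Unlike CCR, we do not let $f$ depend on past observations.

**Assumption 2 (Cost)** *One of the following holds.*

*(G) $d(y,y')=1\{y\ne y'\}$.*

*(M) $d=\min\{1,d_0\}$, where $d_0$ is a metric that generates the Borel sets, whose closed balls are compact, and whose open balls have positive measure.*

**Assumption 3 (Causal contamination)** *There is a random element $\xi$, independent of the states and the clean observations, such that $z_t$ is measurable with respect to $\mathcal F_t=\sigma(\xi,y_1,\dots,y_t)$.*

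# B Proofs

## Proof of Proposition 1

Let $\mathcal Q$ be the set of probability densities in case (G), and the set of all Borel probability measures in case (M). Given $q\in\mathcal Q$, call $g\in\mathcal G_c$ *normalized* if $q(e^g)=1$. A normalized function satisfies $|g|\le c$.

**The inner maximum.** Fix $f=f_x$. In case (M), the supremum defining $D_c(f,q)$ is attained, by the Arzelà–Ascoli theorem and dominated convergence.

In case (G), let $w_a=\operatorname{median}\{a,f/q,e^ca\}$, with $f/0=\infty$. The integral $q(w_a)$ is continuous in $a$. It is at most one at $a=e^{-c}$ and at least one at $a=1$. Let $a$ be the smallest point of $[e^{-c},1]$ where it equals one, and put $\hat f=w_aq$. For $g\in\mathcal G_c$, the Gibbs inequality $P(g)-\log Q(e^g)\le KL(P,Q)$ gives

$$f(g)-\log q(e^g)\le c\,TV(f,\hat f)+KL(\hat f,q).$$

Equality holds for $g=\log w_a$, because $w_a=e^ca$ where $f>\hat f$, and $w_a=a$ where $f<\hat f$. Hence $\log w_a$ is a normalized maximizer.

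In both cases the normalized maximizer is unique almost everywhere. Indeed, if $g$ and $g'$ are two of them, their average would be strictly better, by the Cauchy–Schwarz inequality, unless $g=g'$ $q$-almost everywhere. Then $\max(g,g')$ belongs to $\mathcal G_c$ and is normalized. Since $f>0$, it would be strictly better than one of them unless $g=g'$ almost everywhere. In case (M), continuity gives equality everywhere.

We also need continuity along segments. Let $h\in\mathcal Q$, let $q_s=(1-s)q+sh$, and let $g_s$ be the corresponding normalized maximizer. For every $g\in\mathcal G_c$, the ratio $q_s(e^g)/q(e^g)$ lies in $[1-s,1+se^c]$. Hence $D_c(f,q_s)\to D_c(f,q)$ as $s\to0$.

Every sequence $s\to0$ has a subsequence along which $g_s$ converges pointwise. This follows from Arzelà–Ascoli in case (M), and from the explicit formula in case (G). The limit is a normalized maximizer for $q$. By uniqueness,

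$$h(e^{g_s})\to h(e^{g_0})\qquad\text{as }s\to0. \tag{B.1}$$

**The outer minimum.** Let $q_n$ be a minimizing sequence for the convex function $\Psi$ on $\mathcal Q$. In case (M), we may assume that it converges vaguely to a measure $q'$.

In case (G), we use the theorem of Komlós (1967): a sequence bounded in $L^1$ has a subsequence whose arithmetic means converge almost everywhere. By convexity, these means are again minimizing. We may thus assume that $q_n\to q'$ almost everywhere.

In both cases $q'$ has mass $m\le1$. Fix a positive probability density $h_0$ and set $q=q'+(1-m)h_0$. Take $g\in\mathcal G_c$ with $\inf g=0$.

- In case (G), let $g_n=g\,1\{q_n\le q'+h_0\}$, which belongs to $\mathcal G_c$. By dominated convergence, $f_x(g_n)\to f_x(g)$ and $q_n(e^{g_n})\to1+q'(e^g-1)\le q(e^g)$.
- In case (M), fix $y_0$ and let $g_r=\min\{g,c[r-d_0(\cdot,y_0)]_+\}$. This function belongs to $\mathcal G_c$ and has compact support. Hence $q_n(e^{g_r})\to1+q'(e^{g_r}-1)\le q(e^g)$. Moreover, $f_x(g_r)\to f_x(g)$ as $r\to\infty$.

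It follows that $D_c(f_x,q)\le\liminf_nD_c(f_x,q_n)$ for every $x$. By Fatou's lemma, $q$ minimizes $\Psi$.

**The first-order condition.** Let $\log w^s(x,\cdot)$ be the normalized maximizer for $(f_x,q_s)$, and let $Z^s=\int w^s(x,\cdot)\lambda(dx)$. The function $w=w^0$ satisfies (2.2). Since $-\log u\ge1-u$,

$$D_c(f_x,q)\ge D_c(f_x,q_s)+1-q[w^s(x,\cdot)].$$

We integrate over $x$ and use $\Psi(q)\le\Psi(q_s)$ to obtain $q(Z^s)\ge1$. As $q_s(Z^s)=1$, this implies $h(Z^s)\le1$ for $s>0$. By (B.1) and dominated convergence, $h(Z)\le1$ for all $h\in\mathcal Q$. In case (M), taking point masses proves (2.3).

In case (G), we obtain $Z\le1$ almost everywhere. Suppose that $\{q=0\}$ has positive measure. On that set $w(x,\cdot)=e^ca(x)\ge1$, so $a(x)=e^{-c}$ for some $x$. For this $x$, we have $w(x,\cdot)\le1$ and $q[w(x,\cdot)]=1$, which forces $f_x\ge q$ almost everywhere on $\{q>0\}$. Then $f_x$ has no mass on $\{q=0\}$, contrary to positivity.

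Thus $q>0$ almost everywhere, and $q(Z)=1$ gives $Z=1$ almost everywhere. On the exceptional null set we redefine $w=1$. This preserves (2.2), because $a(x)\le1\le e^ca(x)$. Formula (2.4) follows.

**Optimality.** If $v$ has impact at most $c$, the definition of $D_c$ and Jensen's inequality give

$$S(v)\le\Psi(q)+\int\log q[v(x,\cdot)]\,\lambda(dx)\le\Psi(q)\le S(w/Z).$$

Since $\log Z\in\mathcal G_c$, the update $w/Z$ has impact at most $2c$. In case (G), $S(w)=\Psi(q)$. The equality $S(v)=\Psi(q)$ requires $\log v(x,\cdot)$ to be a normalized maximizer for $\lambda$-almost every $x$, which proves uniqueness.

**Measurability.** Give $\mathcal Q$ the $L^1$ topology in case (G) and the weak topology in case (M). The normalized maximizer is Borel in $(x,q,y)$. In case (G), this follows from its formula, with a jointly Borel version of $q(y)$. In case (M), it follows from uniqueness of the maximizer on the compact set $\{g\in\mathcal G_c:g(y_0)=0\}$.

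The function $\Psi$ is Borel in $\lambda$ and continuous on the Polish space $\mathcal Q$, so its minimizers form a Borel set of pairs $(\lambda,q)$. A Borel set with nonempty sections has a universally measurable selection, by the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). The filter uses such a selection. □

## Proof of Theorem 1

Write $\Delta_t(x)=D_c(f_x,q_t)$, which lies in $[0,c]$. Let $v_t=d\hat\lambda_t/d\hat\lambda_t^-$ be the density given by (3.1), and define

$$G_t(x)=(1-\kappa)\Delta_t(x)+\kappa\,\hat\lambda_t(\Delta_t).$$

**Lemma 1** *If $\kappa=0$, then $G_t(x)\ge cW(f_x,q_t)-c^2/8$. If $\kappa=1/2$, then*

$$G_t(x)\ge\frac c2\int W(f_x,f_{x'})\,\hat\lambda_t(dx')-\frac{c^2}8.$$

**Proof of Lemma 1.** A function $\phi\in\mathcal G_1$ takes its values in an interval of length one. Hoeffding's lemma gives $\log Q(e^{c\phi})\le cQ(\phi)+c^2/8$. Hence $D_c\ge cW-c^2/8$, which is the first claim. The second follows by the triangle inequality through $q_t$. □

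**Lemma 2** *For every $x$,*

$$\log v_t(x)\ge G_t(x)+N_t(x),\qquad N_t(x)=\log w_t(x,z_t)-f_x[\log w_t(x,\cdot)].$$

*If $z_t$ has conditional law $P$, the conditional mean of $N_t(x)$ is at least $-cW(P,f_x)$.*

**Proof of Lemma 2.** Let $C_t$ be the total mass of the right side of (3.1). By (2.3), $\hat\lambda_t(e^{\kappa\Delta_t})\le1/C_t$. Jensen's inequality gives $-\log C_t\ge\kappa\hat\lambda_t(\Delta_t)$. Now

$$\log v_t(x)=\log w_t(x,z_t)-\kappa\Delta_t(x)-\log C_t,$$

and both claims follow from (2.2). □

We next extend the relative entropy argument for wrongly initialized filters (Clark, Ocone and Coumarbatch, 1999) to contaminated data. Let $K_t=\mathbb E\,KL(\lambda_t,\hat\lambda_t)$ and $K_t^-=\mathbb E\,KL(\lambda_t^-,\hat\lambda_t^-)$. The data processing inequality gives $K_t^-\le K_{t-1}$.

By Assumption 3, $\hat\lambda_t$ is $\mathcal F_t$-measurable. The state $x_t$ has law $\lambda_t$ given $\mathcal F_t$, and law $\lambda_t^-$ given $\mathcal F_{t-1}$. Furthermore,

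$$\log\frac{d\lambda_t}{d\hat\lambda_t}(x_t)=\log\frac{d\lambda_t^-}{d\hat\lambda_t^-}(x_t)+j_t-\log v_t(x_t).$$

All terms are integrable by induction, because $\log v_t$ is bounded. The function $w_t$ depends only on $z_1,\dots,z_{t-1}$, so Lemma 2 and Definition 2 give $\mathbb E\,N_t(x_t)\ge-c\varepsilon_t$. Taking expectations yields

$$K_t+\mathbb E\,G_t(x_t)\le K_t^-+I_t+c\varepsilon_t. \tag{B.2}$$

Summing over $t$ gives $T^{-1}\sum_t\mathbb E\,G_t(x_t)\le J+c\varepsilon$. Lemma 1 completes the proof. □

## Proof of Proposition 2

Let $n\ge2$ and let $\alpha>0$ be small. The state is $(m,s_t)$, where $m$ is constant and uniform on $\{1,\dots,n\}$, and the $s_t$ are independent fair signs. Take $\hat\lambda_0=\lambda_0$. An observation is a pair $(i,r)\in\{0,\dots,n\}\times\{-1,1\}$, with

$$f(i,r|m,s)=2\alpha+\alpha r\,1\{i=m\}\quad(i\ge1),\qquad f(0,r|m,s)=\frac{1-4n\alpha}2+\theta\alpha rs.$$

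The contamination replaces $r$ by an independent fair sign whenever $i\ge1$. Then $\varepsilon=\alpha$, and the contaminated sample is independent of $m$.

States with different values of $m$ are at distance at least $2\alpha$. Hence $\mathcal R^S\ge2\alpha(1-1/n)$ for every filter.

Given the past data, $(m,s_t)$ is uniform, and so is $(m',-s_t)$, where $m'$ is the cyclic successor of $m$. The corresponding densities are at distance $2\alpha(1+\theta)$. By the triangle inequality, every forecast has $\mathcal R^F\ge\alpha(1+\theta)$.

Finally, the chain rule gives $\iota\le J\le\iota+(\log n)/T$, where $\iota$ is the information between $s_t$ and $y_t$ given $m$. A Taylor expansion gives $\iota=2\theta^2\alpha^2[1+o(1)]$ as $\alpha\to0$. We take $n$ large, then $\alpha$ small, and then $T$ large. The ratio $\delta/\alpha$ is then as close to $\theta$ as required. □

## Proof of Theorem 2

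Condition on $\mathcal F_{t-1}$, and define

$$\eta_t=TV(\bar f_t,q_t),\qquad \phi=4\eta_t\,1\{\bar f_t>q_t\},\qquad r(x,y)=\operatorname{median}\Big\{e^{-b},\frac{f(y|x)}{\bar f_t(y)},e^b\Big\}.$$

The function $\log r(x,\cdot)+\phi$ belongs to $\mathcal G_c$, and $\int r(x,y)\lambda_t^-(dx)\le1+e^{-b}$. We insert this function in the definition of $\Delta_t(x)$, integrate over $x$, and apply Jensen's inequality:

$$\lambda_t^-(\Delta_t)\ge\mathbb E[\log r(x_t,y_t)\,|\,\mathcal F_{t-1}]+\bar f_t(\phi)-\log q_t(e^\phi)-e^{-b}.$$

Hoeffding's lemma gives $\bar f_t(\phi)-\log q_t(e^\phi)\ge4\eta_t^2-2\eta_t^2$. Also, $\log r(x_t,y_t)\ge j_t-(j_t-b)_+$. Thus $\mathbb E\,\Delta_t(x_t)\ge I_t-\tau+2\mathbb E\,\eta_t^2$, and (B.2) becomes

$$K_t+2\,\mathbb E\,\eta_t^2\le K_t^-+c\varepsilon_t+\tau. \tag{B.3}$$

Summation proves (3.4).

For (a), the inequalities $u_+\le e^u$ and $M\ge1$ give $\tau\le2Me^{-b}=2\bar\varepsilon$.

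For (b), write

$$j_t=\log\frac{f(y_t|x_t)}{\bar f_1(y_t)}+\log\frac{\bar f_1(y_t)}{\bar f_t(y_t)}.$$

The first term has the law of $j_1$, and the exponential of the second has mean one. Therefore $\mathbb E(j_t-b)_+\le\mathbb E(j_1-b/2)_++e^{-b/2}$, which tends to zero uniformly in $t$.

For (c), write $\rho=\gamma\nu+(1-\gamma)\rho'$ for a kernel $\rho'$. Convexity of the divergence and data processing give $K_t^-\le(1-\gamma)K_{t-1}$. It remains to iterate (B.3). □

## Proof of Proposition 3

(a) We use the change of measure that is standard for exponential weights (Catoni, 2004). Fix the data. By induction on $t$, the measure $\prod_{s\le t}v_s(u_s)\,\hat\Pi(du)$ is a probability whose marginal at date $t$ is $\hat\lambda_t$. The Gibbs inequality gives

$$\int\sum_t\log v_t(u_t)\,\Gamma(du)\le KL(\Gamma,\hat\Pi).$$

We take expectations and apply Lemma 2 with $P=Q_t$, and then Lemma 1.

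(b) Let $X$ be the true path. Given $X$, draw a clean sample $Y'$ independently of the data. Let $\Gamma$ be the law of $X$ given $Y'$, and draw $X'$ from $\Gamma$. Then $\mathbb E\,KL(\Gamma,\hat\Pi)=TJ$.

The pairs $(X,Y')$ and $(X',Y')$ have the same law. The triangle inequality through the Bayesian forecasts computed from $Y'$, together with (3.2), gives

$$e:=\frac1T\sum_t\mathbb E\,W(f_{x_t},f_{x_t'})\le2\delta. \tag{B.4}$$

Apply (a) conditionally on $(X,Y')$, so that $Q_t=P_t$. We have $\mathbb E\,B(\Gamma)\le\varepsilon+e+\delta$. Another triangle inequality gives $\mathcal R^F\le\varepsilon+2e+\delta$ and $\mathcal R^S\le2\varepsilon+3e+2\delta$. □

## Proof of Proposition 4

The proof uses a random walk for which $n$ independent steps can be reproduced by two dependent steps.

**The walk.** Choose $n$ with $\alpha:=2/(n+2)\le\bar\varepsilon$. Let $s$ be a positive integer and $\pi>3s$ a prime. Let $\mathcal X\subset\mathbb F_\pi^{3s}$ be the Reed–Solomon code formed by the values, at $3s$ distinct points, of the polynomials of degree less than $2s$. Distinct codewords differ in more than $s$ coordinates.

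For a set $A$ of at most $2s$ coordinates, the subspace $\mathcal X(A)$ of codewords that vanish on $A$ has dimension $2s-|A|$. Counting dimensions gives

$$\mathcal X(A)+\mathcal X(A')=\mathcal X(A\cap A')\qquad\text{if }|A|,|A'|\le s. \tag{B.5}$$

To draw a step $V$, choose a uniform set $A$ of $s$ coordinates and then a uniform element of $\mathcal X(A)$. Let $S_k$ be the sum of $k$ independent steps, with $S_0=0$. By (B.5), for $k\ge1$ the sum $S_k$ is uniform on $\mathcal X(A_1\cap\dots\cap A_k)$, given the sets.

Given $A^*=A_1\cap\dots\cap A_n$, choose $(A',A'')$ uniformly among the pairs of $s$-element sets with intersection $A^*$. By permutation symmetry, each of $A'$ and $A''$ is marginally uniform. Draw $V'$ and $V''$ independently and uniformly from $\mathcal X(A')$ and $\mathcal X(A'')$. Then

$$V'\sim V,\qquad V''\sim V,\qquad V'+V''\sim S_n. \tag{B.6}$$

**The model.** Let $U=S_k$, where $k$ is uniform on $\{0,\dots,n-1\}$ and independent of the walk. For $x\ne x'$, choose a set $C$ of $s$ coordinates at which they differ. Consider the event that a vector agrees with $x$ somewhere in $C$.

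The variable $|C\cap A_1\cap\dots\cap A_k|$ has mean $s3^{-k}$. Its variance is at most its mean, since the membership indicators are nonpositively correlated. By Chebyshev's inequality, $x+U$ belongs to the event with probability at least $1-3^n/s$.

Given the sets, each coordinate of $U$ is either identically zero or uniform. Thus $x'+U$ belongs to the event with probability at most $s/\pi$. For large $s$, and then large $\pi$, the two laws are at distance at least $1-\eta/2$.

Label the codewords by distinct positive integers $i(u)$, and set

$$\varphi_u=\tfrac12\mathcal N[i(u),\sigma^2]+\tfrac12\mathcal N[-i(u),\sigma^2],\qquad f_x=\mathbb E\,\varphi_{x+U}.$$

As $\sigma\to0$, rounding $|y|$ recovers the codeword with probability tending to one. Hence (i) holds for small $\sigma$.

**Failure of $\tilde f$.** Let $\ell(u,x)=\varphi_u[\log\tilde f(\cdot|x)]$, which is finite because $\varphi_u\le nf_u$. Suppose that the true state is $x$, and that with probability $\alpha$ each observation is replaced by a draw from $\varphi_{x+u}$. The log odds of $x$ against $x-v$ then form a random walk with finite variance and drift

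$$\mu(x,u,v)=(1-\alpha)\,\mathbb E[\ell(x+U,x)-\ell(x+U,x-v)]+\alpha[\ell(x+u,x)-\ell(x+u,x-v)].$$

Put $r(u)=|\mathcal X|^{-1}\sum_x\ell(x+u,x)$. The average of the drift over $x$ is

$$(1-\alpha)\,\mathbb E[r(U)-r(U+v)]+\alpha[r(u)-r(u+v)].$$

Now let $(u,v)$ equal $(V'+V'',-V'')$ or $(V',-V')$, each with probability $1/2$, independently of $U$. Then $v$ has the law of $V$. Both terms telescope, and by (B.6) the expected drift is

$$\Big(\frac{1-\alpha}n-\frac\alpha2\Big)\,[r(0)-\mathbb E\,r(S_n)]=0.$$

The drift vanishes when $v=0$, and $v\ne0$ has positive probability. Therefore $\mu(x,u,v)\le0$ for some triple with $v\ne0$.

For this triple, let $L_t$ be the log odds. We have $\tilde\lambda_t(\{x\})\le(1+e^{-L_t})^{-1}$. The expectation of the right side tends to zero if the drift is negative. It tends to $1/2$ if the drift is zero, either by the central limit theorem or because $L_t\equiv0$. Together with (i), this proves (ii). □

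## Proof of Proposition 5

Consider one block. Condition on the true path, the particles $u^1,\dots,u^N$ and the earlier data. We apply Proposition 3(a) to the model whose state is the particle label, with $\Gamma$ concentrated on the closest particle. Its divergence from the uniform distribution is $\log N$. Averaging over blocks gives

$$\mathcal R^F\le\varepsilon+2e_N+\sqrt{\frac{\log N}{2L}},\qquad e_N=\mathbb E\min_i\frac1L\sum_{t=1}^LW(f_{x_t},f_{u_t^i}).$$

To bound $e_N$, draw an auxiliary clean block as in the proof of Proposition 3(b). Let $\Gamma'$ be the resulting posterior, and let $r$ be its density with respect to the stationary path law $\Pi$. Accept each particle with probability $\min(r,M)/M$. Put $m=\Pi[\min(r,M)]$, so that

$$\mathbb E(1-m)\le\mathbb E\,\Gamma'(r>M)=\mathbb P\Big(\sum_{t\le L}j_t>\log M\Big).$$

The probability that no particle is accepted is at most $e^{-Nm/M}$, which by convexity is at most $1-m+e^{-N/M}$. Otherwise the first accepted particle has law $\min(r,M)\Pi/m$, whose total variation distance from $\Gamma'$ is at most $1-m$. Since $W\le1$, (B.4) gives

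$$e_N\le2\delta_L+2\,\mathbb E(1-m)+e^{-N/M}.$$

This completes the proof. □

## Proof of Proposition 6

We have $I_t=\frac12\log\det(I_p+R^{-1}HV_tH')$. Hence $J\le s_T^2/2$, and Theorem 1 gives $\mathcal R^S\le2\varepsilon+s_T$.

Consider two means at standardized distance $r$. Project the standardized observation on the line that joins them, with the first mean as origin, and clip the result to $[0,1]$. This function belongs to $\mathcal G_1$. With $\zeta$ standard normal, it shows that

$$W\ge\int_0^r\mathbb P(0<\zeta+s<1)\,ds\ge\frac{\min(r,1)}3.$$

Thus $\mathcal L\le3\mathcal R^S\le6\varepsilon+3s_T$.

In the special case, $V_t=m_tI_p$, where $m_1=1+\sigma^2$ and $m_{t+1}=m_t/(1+m_t)+\sigma^2$. The positive fixed point $m_*$ lies in $[\sigma,\sigma+\sigma^2]$. The differences $\beta_t=m_t-m_*$ satisfy $0\le\beta_{t+1}\le\beta_t/(1+\beta_t)$, so $\beta_t\le2/t$. Therefore $s_T^2\le p(2\sigma+4/\sqrt T)\le6p\sigma$, which proves the upper bound.

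For the lower bound, first take clean data. The posterior is Gaussian with variance at least $\sigma/2$ in each coordinate. By Anderson's inequality, its mean minimizes the expected loss. Hence every filter has

$$\mathcal L\ge\mathbb E\min\{1,(\sigma\chi^2_p/2)^{1/2}\},$$

which is at least an absolute constant times $\min\{1,\sqrt{p\sigma}\}$.

Next, let $\xi$ be a fair sign, and add $\xi\bar\varepsilon$ to the first coordinate of every observation. This contamination has size at most $\bar\varepsilon$. Reveal the equally shifted state path to the statistician. The data then carry no further information on $\xi$. The two conditional laws of the shifted path differ only through their starting point, and their total variation distance is at most $0.4$. The two candidate states are $2\bar\varepsilon$ apart at every date. The two-point bound gives $\mathcal L\ge0.6\,\bar\varepsilon$. □

## Proof of (4.1) and Proposition 7

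Let $\sigma'\ge\sigma$, and use the test function $\operatorname{median}\{0,\log(|y|/\sigma),1\}$. With $\zeta$ standard normal, it gives

$$W\ge\int_0^{\log(\sigma'/\sigma)}\mathbb P(e^{-s}<|\zeta|<e^{1-s})\,ds.$$

The integrand is log-concave, because $\log|\zeta|$ has a log-concave density. It exceeds $0.3$ at $s=0$ and at $s=1$, and hence on $[0,1]$. This proves (4.1).

For Proposition 7, introduce auxiliary observations $y_t'=x_t+\zeta_t$ with independent standard normal errors. Let $\bar x_t$ and $m_t$ be their Kalman prediction mean and variance. Since $m_1=\sigma^2$ and $|a_1|\le1$, comparison with the preceding recursion gives $m_t\le m_*\le2\sigma$.

The samples $Y$ and $Y'$ are independent given the path $X$. Writing $I$ for mutual information, we obtain

$$I(X;Y)\le I(X;Y')+I(X;Y|Y')\le\frac12\sum_t\log(1+m_t)+\sum_t\mathbb E\,KL(f_{x_t},f_{\bar x_t}).$$

The last expectation equals $(e^{m_t/2}-1)/2$, which is at most $m_t/2$ because $m_t\le2$. Hence $J\le2\sigma$. Theorem 1 gives $\mathcal R^S\le2\varepsilon+2\sqrt\sigma$, and (4.1) concludes the proof. □
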